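# With Helpers, the Optimality of Secret Key Agreement via Omniscience Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiterminal source model, the secrecy capacity can always be reached through communication for omniscience. Chan, Mukherjee, Kashyap and Zhou asked when this strategy also minimizes the public discussion rate, and gave single-letter conditions that are necessary or sufficient. We show that, in the presence of trusted helpers, this question contains the validity problem for linear information inequalities. For each $k\ge2$ we construct a family of sources on fixed finite alphabets, indexed by the inequalities in $k$ variables, such that omniscience is optimal exactly when the inequality is valid. Recent undecidability theorems for information inequalities then give two consequences. The optimality of omniscience is undecidable for rational sources with helpers. Moreover, for some fixed users and alphabets, it has no finite-letter characterization with bounded auxiliary alphabets. Unlimited interaction and private randomization are allowed. The case without helpers is not settled here.

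## I. Introduction

In the model of Csiszár and Narayan [2], several users observe correlated memoryless sources and talk in public. The active users must agree on a secret key, and the other users, called helpers, assist them. The largest key rate is the secrecy capacity $C_S$. It is attained by letting every active user recover the whole source, at the smallest discussion rate $R_{CO}$ that permits this. The least discussion rate that attains $C_S$ by any method is the communication complexity $R_S$. Thus $R_S\le R_{CO}$, and omniscience is called *optimal* when equality holds.

Tyagi [3] gave a multi-letter formula for $R_S$ with two users. Mukherjee, Kashyap and Sankarasubramaniam [4] determined when omniscience is optimal for pairwise independent networks. Chan, Mukherjee, Kashyap and Zhou [1] proposed the optimality question, with or without helpers, as a tractable substitute for computing $R_S$. They obtained necessary conditions and sufficient conditions, and showed by examples that these do not meet. Chan [5] later computed $R_S$ for all hypergraphical sources, helpers included, by linear programming. Linear discussion for one-shot finite linear sources is treated in [6].

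We show that, with helpers, the gap between the two kinds of condition cannot be closed. The results use no untrusted or silent users.

1. Every linear information inequality is equivalent to the equality $R_S=R_{CO}$ for an explicit finite source with helpers.
2. No algorithm decides this equality for rational sources with helpers.
3. For some fixed set of users, including helpers, and some fixed alphabets, no finite-letter condition with bounded auxiliary alphabets characterizes it.

The first statement is the main theorem. The other two combine it with theorems of Chen [7] and of Konstantinidis, Li and Mogavero [8] on information inequalities. Those followed Li's undecidability results for network coding and conditional inequalities [9].

The obstacle in the main theorem is that any saving, however small, makes omniscience suboptimal. A scheme can concentrate on a tiny fraction of the source and use the rest as a free resource, so ordinary rate constraints do not bind. We make the saving depend on a secret that the helpers must grow from a seed of zero rate. Whether it can grow depends on a ratio of rates.

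Several tools are borrowed. The passage from inequalities to index coding is close to [7, Theorem 9]; we prove the form we need, using a covering argument as in [10]. Key expansion under constraints on what may be observed appears in covert key generation [11]. We also use the common linear hash of Körner and Marton [12], the telescoping identity of Csiszár and Körner [13], an argument in the style of Orlitsky and Roche [14], and the Shapley value [15].

Section II explains the idea and Section III fixes the model. Section IV states the results and constructs the source. Sections V and VI give the two directions of the main theorem, and Section VII lists what remains open. The longer proofs are in the appendices.

## II. Motivation

The two examples here are informal. Bits are added modulo 2 throughout.

**Example 2.1.** Let $J_0,W,M$ be independent uniform bits. A helper observes $W$, and two active users observe $(J_0,M)$ and $(J_0,M+J_0W)$. Omniscience has the helper reveal $W$, giving $R_{CO}=1$ and $C_S=2$.

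The bit $W$ is useless when $J_0=0$, so the helper could say less if it knew $J_0$. But all of $J_0$ is needed for the key, and announcing it would lower the key rate. A second helper who knows $J_0$ could pass it on safely if the two helpers had a secret pad.

**Example 2.2.** Suppose that broadcasting one bit among the helpers consumes one bit of pad, and that delivering one bit of certain messages earns $\lambda$ new bits of pad. If two listeners each know the other's message, one broadcast bit serves both. The pad then grows whenever $2\lambda>1$, and the surplus can carry $J_0$.

For general side information, the threshold is the sum capacity of an index coding problem. Our source enforces exactly this accounting against all interactive schemes.

## III. Problem Formulation

Logarithms are to base 2, and $I(X\wedge Y)$ denotes mutual information. We write $h$ for binary entropy, $D(\cdot\|\cdot)$ for binary divergence, and $r(B)=\sum_{v\in B}r_v$.

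### A. Communication Complexity

Let $V$ be the set of users, $A\subseteq V$ the active users, and $T=V\setminus A$ the helpers. User $v$ observes $n$ i.i.d. samples $Z_v^n$ of its component of a finite source $Z_V$. It also has independent private randomness $U_v$.

The users broadcast finite-valued messages $F=(F_1,F_2,\dots)$ in a fixed order. We write $t\in v$ if $v$ sends $F_t$, and $t\in B$ if some user in $B$ does. For $t\in v$, the message $F_t$ is a function of $(Z_v^n,U_v,F^{t-1})$. The number of messages is finite but may depend on $n$.

Each active user must recover a key $K$ with vanishing error probability, and $\log|K|-H(K|F)=o(n)$ is required. The capacity $C_S$ is the largest value of $\liminf\frac1n\log|K|$. The complexity $R_S$ is the infimum of $\limsup\frac1n\log|F|$ over schemes that attain $C_S$.

Given $F^t$, the law of $(Z_V^n,U_V)$ is its prior multiplied by one factor for each user. Hence we have the Markov chains

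$$
U_v-(Z_v^n,F^t)-(Z_V^n,U_{V\setminus v}),\qquad F_t-(Z_v^n,F^{t-1})-Z_V^n\quad(t\in v).\tag{3.1}
$$

Let $\xi=\sum_{t\in A}I(F_t\wedge Z_V^n|F^{t-1})$ be the information disclosed by the active users.

**Lemma 3.1.** *Let $X,X',C$ be functions of $Z_V$ with $I(X\wedge X'|C)=0$, and let $B\subseteq T$. Suppose that $(X,C)$ determines $Z_B$ and $(X',C)$ determines $Z_{T\setminus B}$. Then*

$$
I(X^n\wedge X'^n|C^n,F)+\sum_{t\in B}I(F_t\wedge X'^n|C^n,F^{t-1})\le\xi .
$$

*Proof.* Message $t$ changes $I(X^n\wedge X'^n|C^n,F^{t-1})$ by

$$
I(F_t\wedge X'^n|X^n,C^n,F^{t-1})-I(F_t\wedge X'^n|C^n,F^{t-1}).
$$

For $t\in B$ the first term vanishes by (3.1). By symmetry, the change is nonpositive for $t\in T\setminus B$. For $t\in A$ it is at most $I(F_t\wedge Z_V^n|F^{t-1})$. Sum over $t$. ∎

### B. Optimality of Omniscience

The rate $R_{CO}$ is the minimum of $r(V)$ subject to $r(B)\ge H(Z_B|Z_{V\setminus B})$ for all $B\not\supseteq A$.

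**Proposition 3.1** ([2, Theorems 1 and 2]). *We have $C_S=H(Z_V)-R_{CO}$ and $R_S\le R_{CO}$. More generally, let a source component $C$ be known to all users and to the wiretapper. If $r(B)\ge H(Z_B|Z_{V\setminus B},C)$ for all $B\not\supseteq A$, then key rate $H(Z_V|C)-r(V)$ is achievable with discussion rate $r(V)$.*

**Definition 3.1.** Fix $V$, $A$ and the source alphabets. A *finite-letter condition* is a finite statement about the source distribution, built from polynomial inequalities in real variables, probabilities and entropies. It may use Boolean operations. It may quantify over real numbers, and over joint laws of finitely many source letters and auxiliary variables with prescribed finite alphabets.

This covers nested minima and maxima. In particular, it covers the conditions of [1] based on fractional partitions and Wyner common information.

## IV. With Trusted Helpers

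### A. Preliminaries on Information Inequalities

Fix $k\ge2$ and put $m=2^k-1$. A real vector $c=(c_B)$, indexed by the nonempty sets $B\subseteq[k]$, is *valid* if

$$
\sum_Bc_BH(X_B)\ge0
$$

for all finite random variables $X_1,\dots,X_k$. After scaling we may assume $c\in[-1,1]^m$.

**Proposition 4.1.**

*(a) ([7, Theorem 2], [8, Theorem 1.2]) Validity of integer vectors is co-r.e.-complete.*

*(b) ([7, Theorem 2]) This remains true for some fixed $k$. Moreover, there are fixed vectors $c^{(0)},c^{(1)},c^{(2)}$ such that validity of $c^{(0)}+zc^{(1)}+z^2c^{(2)}$, with input $z=4^j$ and $j\ge1$, is undecidable.*

### B. Main Results

**Theorem 4.1.** *For every $k\ge2$ there are user sets $A\subsetneq V$, finite alphabets, and source distributions $P_c$ on these alphabets, for $c\in[-1,1]^m$, such that*

$$
R_S=R_{CO}\ \text{ for }P_c\quad\Longleftrightarrow\quad c\text{ is valid}.
$$

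*The probabilities are explicit expressions in $c$ using arithmetic, exponentials and logarithms, and they are algebraic when $c$ is rational. For rational $c$, one can also compute a source with rational probabilities that satisfies the same equivalence, with a number of users depending on $c$.*

For example, the non-Shannon inequality of Zhang and Yeung [16] is equivalent to the optimality of omniscience for one particular source.

**Corollary 4.1.** *The set of rational finite sources with helpers for which $R_S=R_{CO}$ is not recursively enumerable, and so is undecidable. If algebraic probabilities are allowed, this holds with the users and alphabets fixed.*

*Proof.* Combine Theorem 4.1 with Proposition 4.1. ∎

Thus any sufficient condition that can be certified by a finite computation misses some source for which omniscience is optimal.

**Corollary 4.2.** *There are user sets $A\subsetneq V$ and finite alphabets for which no finite-letter condition is equivalent to $R_S=R_{CO}$.*

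*Proof.* Let $c(z)$ be the vector in Proposition 4.1(b), for real $z$, divided by one plus its maximum norm. A finite-letter condition would make $\{z:R_S=R_{CO}\text{ for }P_{c(z)}\}$ definable in the ordered real field with exponentiation. By Wilkie's theorem [17], every such subset of $\mathbb R$ is a finite union of points and intervals. Validity of $c(4^j)$ would then be eventually constant in $j$, and hence decidable. ∎

### C. The Source

**Messages and demands.** Let $\mathcal M$ contain two messages $x_B,y_B$ for each nonempty $B\subseteq[k]$. Write $x_i=x_{\{i\}}$, and assign the weights

$$
\lambda_{x_B}=1-\frac{1+c_B}{m},\qquad\lambda_{y_B}=1-\frac1m .
$$

All weights lie in $[1/3,1]$. A *demand* $(a,S)$ asks for message $a$ given the messages in a set $S\not\ni a$. The demands are:

- $(a,\{x_1,\dots,x_k\})$, for every $a\notin\{x_1,\dots,x_k\}$;
- $(x_i,\{x_B\})$, for $i\in B$ and $|B|\ge2$;
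- $(x_i,\{y_B\}\cup\{x_j:j\in B\})$, for $i\notin B$.

Every message is demanded at least once. Below, $\min_S$ and $\max_S$ range over the demands $(a,S)$ of the message at hand.

**Lemma 4.1.** *(a) If $c$ is valid, then for all independent finite variables $(J_a)_{a\in\mathcal M}$ and every finite variable $G$,*

$$
\sum_a\lambda_a\min_SI(J_a\wedge G|J_S)\le I(J_{\mathcal M}\wedge G).
$$

*(b) If $c$ is not valid, there are positive integers $n_a,n_0$ with $\sum_a\lambda_an_a>n_0$, and a map $\Gamma:\prod_a\mathbb F_2^{n_a}\to\mathbb F_2^{n_0}$, such that $(\Gamma(\mu),\mu_S)$ determines $\mu_a$ for every demand $(a,S)$.*

The proof is in Appendix A-1.

**Parameters.** For real $\nu\ge6$ define

$$
\delta=\frac12-\frac1\nu,\qquad\kappa=1-h(\delta),\qquad\pi=\frac{2^{\nu\kappa}-1}{2^\nu-1}\in(0,1).\tag{4.1}
$$

For each message $a$, choose a positive integer $p_a$ and a real $\nu_a\ge6$ with $p_a/\nu_a=\lambda_a$. Define $\delta_a,\kappa_a,\pi_a$ by (4.1).

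**Users.** The helpers are a *sender* $0$, a *relay* $d$, and a set $\mathcal L$ of *listeners*. The listeners are partitioned into *teams*, with $p_a$ teams for message $a$. Each of these teams contains two listeners, called twins, for every demand of $a$. When a listener $u$ is under discussion, $(a,S)$ denotes its demand. There is one active user $u^*$ for each $u\in\{0\}\cup\mathcal L$.

**Core observations.** Take the following independent bits:

- a flag $J_a\sim\mathrm{Bern}(\pi_a)$ for each message;
- a uniform share $Y_u$ and a noise $N_u\sim\mathrm{Bern}(\delta_a)$ for each listener;
- a uniform link bit $E_u$ for each $u\in\{0\}\cup\mathcal L$;
- uniform bits $J_0,W,M$.

For a team $i$ of message $a$, put $Q_i=J_a\sum_{u\in i}Y_u$. Write $\bar J=(J_0,J_{\mathcal M})$, $Q=(Q_i)_i$ and $E=(E_u)_u$.

| User $v$ | Core observation $Z_v^\circ$ |
|---|---|
| relay $d$ | $E,\ W$ |
| sender $0$ | $E_0,\ \bar J,\ Q$ |
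| listener $u$ | $E_u,\ J_S,\ Y_u$ |
| active user $0^*$ | $E_0,\ \bar J,\ N_{\mathcal L},\ M+J_0W$ |
| active user $u^*$, $u\in\mathcal L$ | $E_u,\ J_S,\ Y_u+N_u,\ N_{\mathcal L\setminus u},\ M$ |

The bit $E_u$ gives an encrypted link between $u$ and the relay, which $u^*$ can read.

**Balancing.** For each pair $(v,e)\in T\times A$, draw an independent copy of the core source and an independent uniform ordering of $T$. Let $\Phi_{v,e}$ be the copy of $Z_v^\circ$. Let $\Psi_{v,e}$ consist of the ordering, the copy of $Z_e^\circ$, and the copied observations of the helpers preceding $v$.

Helper $v$ observes $Z_v=(Z_v^\circ,\Phi_v)$, where $\Phi_v=(\Phi_{v,e})_{e\in A}$. Active user $e$ observes $Z_e^\circ$, the variables $(\Phi_{v,e})_{v\in T}$, and all the $\Psi$ variables.

By inspection, $(Z_T,Z_e)$ determines $Z_V$ for every $e\in A$, and so does $(Z_A,W)$.

**Lemma 4.2.** *There are numbers $(r_v)_{v\in T}$ such that, for all $e\in A$ and $B\subseteq T$,*

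$$
r(B)\ge H(Z_B|Z_{T\setminus B},Z_e),\tag{4.2}
$$

*with equality only if $I(Z_B\wedge Z_{T\setminus B}|Z_e)=0$. Furthermore, $R_{CO}=r(T)=H(Z_V|Z_e)$ and $C_S=H(Z_e)$ for every $e\in A$.*

The proof is in Appendix A-2.

*Proof of Theorem 4.1.* Theorems 5.1 and 6.1 below give the equivalence for every choice of $(p_a,\nu_a)$. Note that

$$
2^{\nu\kappa}=(1+2/\nu)^{\nu/2+1}(1-2/\nu)^{\nu/2-1}.
$$

To define $P_c$, take $p_a=6$ and $\nu_a=6/\lambda_a$. The users and alphabets then depend only on $k$, and rational $c$ gives algebraic probabilities. For the rational version, take $\nu_a\ge6$ to be an even integer for which $p_a=\lambda_a\nu_a$ is an integer. ∎

## V. Upper Bound for an Invalid Inequality

An invalid inequality gives an index code that earns more pad than it consumes. The first use of the code is unprotected, but its leakage is negligible after many uses.

**Lemma 5.1.** *If $c$ is not valid, there is an integer $b$ with the following property. For every $\epsilon>0$ and some arbitrarily large multiples $n$ of $b$, the helpers have a deterministic discussion $F$ on $n$ samples such that:*

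1. *$F$ does not depend on $W^n$, has messages of fixed lengths, and is a uniform string of at most $|T|n$ bits;*
2. *$I(F\wedge Z_e^n)\le\epsilon n$ for every $e\in A$;*
3. *the relay recovers the first $n/b$ samples of $J_0$ with error probability at most $\epsilon$.*

The relay can now discard some samples of $W$, as in Example 2.1.

**Theorem 5.1.** *If $c$ is not valid, the source of Section IV-C has $R_S<R_{CO}$.*

Both proofs are in Appendix B.

## VI. Lower Bound for a Valid Inequality

The next lemma limits the pad earned by a listener to $1/\nu$ times what it learns about its flags. The value of $\pi$ in (4.1) is chosen so that this constant matches the scheme of Section V exactly.

**Lemma 6.1.** *Let $\nu\ge6$, with $\delta,\pi$ as in (4.1). Let $J^n,Y^n$ be independent i.i.d. sequences with laws $\mathrm{Bern}(\pi)$ and $\mathrm{Bern}(1/2)$, and let $L$ be any finite random variable. Let $N^n$ be i.i.d. $\mathrm{Bern}(\delta)$ and independent of $(L,J^n,Y^n)$. Then*

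$$
I(L\wedge Y^n)-I\big(L\wedge Y^n\,\big|\,J^n,(JY)^n\big)\le\frac1\nu I(L\wedge J^n|Y^n)+I(L\wedge Y^n+N^n).
$$

A listener might also learn flags in a way that the relay cannot read. The proof of the next theorem charges that information to the listener's twin.

**Theorem 6.1.** *If $c$ is valid, the source of Section IV-C has $R_S=R_{CO}$.*

Both proofs are in Appendix C.

## VII. Challenges

The construction depends on helpers, who need not learn the source. It says nothing about the case $A=V$. It also uses many active users, and we do not know whether two suffice.

The scheme of Section V uses a number of rounds that grows with the block length, so the equivalence is not claimed for a fixed number of rounds.

Finally, the results concern exact equality. They give no uniform lower bound on a positive gap $R_{CO}-R_S$, and do not address its approximation.

## Appendix A. Proofs for Section IV

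### 1. Proof of Lemma 4.1

(a) Put $t_a=\max_SH(J_a|G,J_S)$ and

$$
R_a=H(J_a)-t_a=\min_SI(J_a\wedge G|J_S).
$$

Take $\ell$ i.i.d. copies of $(J_{\mathcal M},G)$. By random binning, $J_a^\ell$ has a hash $\Lambda_a$ of $\ell t_a+o(\ell)$ bits from which it can be decoded given $(G^\ell,J_S^\ell)$, for every demand $(a,S)$. Fano's inequality gives $H(\Lambda_a|G^\ell)\ge\ell t_a-o(\ell)$.

For $S\subseteq\mathcal M$ define $f(S)=\frac1\ell H(J_S^\ell|G^\ell,\Lambda_{\mathcal M})$. Up to $o(1)$,

$$
f(a)\le R_a,\qquad f(\mathcal M)\ge H(J_{\mathcal M}|G)-\sum_at_a=\sum_aR_a-I(J_{\mathcal M}\wedge G).\tag{A.1}
$$

Write $f_B=f(\{x_i:i\in B\})$. Again up to $o(1)$, the three kinds of demand give

$$
f(\mathcal M)=f_{[k]},\qquad f(x_B)\ge f_B,\qquad f(y_B)\ge f_{[k]}-f_B .
$$

A valid inequality also holds for conditional entropies, by averaging. Hence

$$
\sum_a(1-\lambda_a)f(a)\ge f_{[k]}+\frac1m\sum_Bc_Bf_B-o(1)\ge f(\mathcal M)-o(1).
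$$

Substitute (A.1), using $\lambda_a\le1$, and let $\ell\to\infty$.

(b) Take $X=(X_1,\dots,X_k)$ with $\sum_Bc_BH(X_B)<0$, and draw $\ell$ i.i.d. copies. Assign to $x_B$ a source code for $X_B^\ell$, of length $n_{x_B}=\ell H(X_B)+o(\ell)$. Assign to $y_B$ a Slepian–Wolf code for $X^\ell$ given $X_B^\ell$, of length $n_{y_B}=\ell H(X|X_B)+o(\ell)$. All lengths may be taken positive.

The sequences on which all these codes decode correctly have probability tending to one. Their codewords therefore form a set $\mathcal C\subseteq\prod_a\mathbb F_2^{n_a}$ with $\log|\mathcal C|\ge\ell H(X)-o(\ell)$. On $\mathcal C$, the components in $S$ determine component $a$ for every demand $(a,S)$. The same is true on every translate of $\mathcal C$.

Put $s=\sum_an_a$. A random choice of $\lceil s2^s/|\mathcal C|\rceil$ translates leaves at most $2^se^{-s}<1$ points uncovered on average. So some such choice covers the space. Let $\Gamma(\mu)$ name the first translate containing $\mu$. This takes $n_0\le s-\ell H(X)+o(\ell)$ bits, and

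$$
\sum_a\lambda_an_a-n_0\ge-\frac\ell m\sum_Bc_BH(X_B)-o(\ell)>0
$$

for large $\ell$. ∎

### 2. Proof of Lemma 4.2

Put $r_{v,e}=H(\Phi_{v,e}|\Psi_{v,e})$ and $r_v=\sum_{e\in A}r_{v,e}$. Then $r_{v,e}$ is the average, over orderings of $T$, of $H(Z_v^\circ|Z_{<v}^\circ,Z_e^\circ)$.

For every ordering, the sum of these entropies over $v\in B$ is at least $H(Z_B^\circ|Z_{T\setminus B}^\circ,Z_e^\circ)$. For an ordering that lists $B$ first, the sum equals $H(Z_B^\circ|Z_e^\circ)$. Therefore

$$
\sum_{v\in B}r_{v,e}\ge H(Z_B^\circ|Z_{T\setminus B}^\circ,Z_e^\circ).
$$

Equality holds for $B=T$, and in general it forces $I(Z_B^\circ\wedge Z_{T\setminus B}^\circ|Z_e^\circ)=0$.

Since the balancing copies are independent,

$$
H(Z_B|Z_{T\setminus B},Z_e)=H(Z_B^\circ|Z_{T\setminus B}^\circ,Z_e^\circ)+\sum_{v\in B}\sum_{e'\ne e}r_{v,e'} .
$$

The copies add nothing to $I(Z_B\wedge Z_{T\setminus B}|Z_e)$. This proves (4.2) and its equality condition.

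Give the active users rate zero. For $B\subseteq V$ and $e\in A\setminus B$, the pair $(Z_T,Z_e)$ determines $Z_V$, so

$$
H(Z_B|Z_{V\setminus B})\le H(Z_{B\cap T}|Z_{T\setminus B},Z_e)\le r(B).
$$

Hence $R_{CO}\le r(T)=H(Z_V|Z_e)$. The constraint for $V\setminus\{e\}$ gives the reverse inequality. Proposition 3.1 then gives $C_S=H(Z_e)$. ∎

## Appendix B. Proofs for Section V

### 1. Proof of Lemma 5.1

**Frames.** Put $q_a=\pi_a2^{\nu_a(1-\kappa_a)}$. By (4.1), $1-q_a=(1-\pi_a)2^{-\nu_a\kappa_a}$. Hence $\pi_a<q_a<1$ and

$$
D(q_a\|\pi_a)=\nu_a(q_a-\kappa_a).\tag{B.1}
$$

Take the code of Lemma 4.1(b), and fix $\eta>0$ with $(1-\eta)\sum_a\lambda_an_a>n_0$. Replace the code by $j$ parallel copies, which multiplies all its lengths by $j$. Set

$$
s_a=\big\lfloor(1-\eta)n_a/D(q_a\|\pi_a)\big\rfloor .
$$

A *frame* consists of $b$ samples. For each message $a$ it contains $2^{n_a}$ disjoint windows of $s_a$ samples. Let $\mu_a$ index the first window with the largest number of flags $J_a=1$, and let $w_a$ be the expectation of that number.

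One window has at least $q_as_a$ such flags with probability $2^{-s_aD(q_a\|\pi_a)-o(j)}$. So some window does with probability tending to one, and $w_a\ge q_as_a-o(j)$. By (B.1),

$$
g_a:=w_a-\kappa_as_a\ge(1-\eta)n_a/\nu_a-o(j).
$$

Fix $j$ so large that every $g_a>0$ and

$$
\sum_ap_ag_a>n_0+1.\tag{B.2}
$$

The protocol below sends a bounded number of bits per frame, with a bound independent of $b$. Fix $b$ larger than this bound and than every $2^{n_a}s_a$.

**Hashes.** The protocol has $\tau$ stages of $\ell$ fresh frames each, so $n=\tau\ell b$. We first let $\ell\to\infty$ with $\tau$ fixed.

In each stage, the windows indexed by $\mu_a$ select $\ell s_a$ samples. With probability tending to one, at most $\ell(s_a-w_a)+\ell^{2/3}$ of them have $J_a=0$.

Choose a binary matrix $\mathbf H_a$ with $\ell s_a$ columns and $\lfloor\ell s_ah(\delta_a)\rfloor$ rows. Call its first $\lceil\ell(s_a-w_a)+2\ell^{2/3}\rceil$ rows the *check rows*. The remaining rows number $\ell g_a-o(\ell)$. We require that:

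- $\mathbf H_a$ has full row rank;
- with probability tending to one, the check rows have full column rank on the selected samples with $J_a=0$;
- $H(\mathbf H_a\mathbf N)$ is within $o(\ell)$ of the number of rows, for $\mathbf N$ i.i.d. $\mathrm{Bern}(\delta_a)$.

A uniformly random matrix has these properties with probability tending to one. The first two follow from the usual rank estimates, and the third from universal hashing. Fix such matrices.

**A stage.** Every transmission between the relay and a helper $u$ is added to unused bits of $E_u^n$. At the start of a stage, the sender and relay also hold a pad of $\ell(n_0+1)$ bits. In the first stage this pad is zero.

1. The sender lists $\Gamma(\mu)$ for each frame, followed by the next $\ell$ samples of $J_0$. It adds the pad and transmits the result to the relay.
2. The relay sends each listener $u$ a Slepian–Wolf code for the $\ell$ values of $\Gamma(\mu)$, of length $\ell H(\Gamma(\mu)|\mu_S)+o(\ell)$. The listener computes $\mu_S$ from $J_S$, decodes $\Gamma(\mu)$, and obtains $\mu_a$ in each frame.
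3. Listener $u$ returns $\mathbf H_a\mathbf Y_u$, where $\mathbf Y_u$ lists its shares at the selected samples.
4. For each team $i$ of message $a$, the relay computes $\Sigma_i=\mathbf H_a\sum_{u\in i}\mathbf Y_u$ and sends the entries in the check rows to the sender. The sender already knows $\sum_{u\in i}\mathbf Y_u$ wherever $J_a=1$. It solves for the other entries and computes $\Sigma_i$.

The unsent bits of all the $\Sigma_i$ number $\ell\sum_ap_ag_a-o(\ell)$. By (B.2), they suffice for the next pad.

Property 1 holds because fresh link bits mask every message. All decodings succeed with probability tending to one, and the relay receives $\tau\ell=n/b$ samples of $J_0$. This gives property 3.

**Leakage.** We may suppose that every decoder is given the correct answer, since this changes mutual informations by $o(\ell)$. For active user $u^*$, the messages on all links other than $u$ are independent uniform bits. So if $\Pi_u$ is the content of link $u$ with the link bits removed,

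$$
I(F\wedge Z_{u^*}^n)\le\operatorname{length}(\Pi_u)-H(\Pi_u|Z_{u^*}^n).
$$

Let $u$ be a listener. By Fano's inequality, the codes of step 2 have entropy within $o(\ell)$ of their length given $Z_{u^*}^n$, which contains only $J_S^n$ among the flags. Given $Z_{u^*}^n$ and all the flags, each reply in step 3 has entropy $H(\mathbf H_a\mathbf N)$, independently across stages. The leakage is therefore $o(\ell)$.

Given $Z_{0^*}^n$, the vectors $\Sigma_i$ of all teams and stages are independent and uniform. Apart from step 1 of the first stage, each bit of $\Pi_0$ is a distinct bit of these vectors plus a function of $\bar J^n$. The leakage is therefore at most $\ell(n_0+1)+o(\ell)$.

Choosing $\tau$ large and then $\ell$ large gives property 2. ∎

### 2. Proof of Theorem 5.1

Put $\gamma=1/(2b)$. Fix an integer $\beta\ge1$ such that $\beta$ times every positive slack in (4.2) is at least $|T|$. Neither constant depends on $\epsilon$.

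In a block of $\beta n$ samples, run the discussion of Lemma 5.1 on the first $n$. Let $\rho_v$ be the number of bits sent by $v$. The relay records its estimate of $J_0^{n/b}$ and deletes $W_t$ wherever the estimated flag is zero. Denote the resulting block observations by $\hat Z_v$.

First suppose that the estimate is replaced by the true flags. Given their positions, the deleted bits are uniform and independent of $(\hat Z_V,F)$. Their expected number is $\gamma n$. Thus, for $B\subseteq T$ and $e\in A$,

$$
\begin{aligned}
H(\hat Z_B|\hat Z_{T\setminus B},\hat Z_e,F)\le{}&\beta nH(Z_B|Z_{T\setminus B},Z_e)\\
&-H(F|Z_{T\setminus B}^n,Z_e^n)-\gamma n\mathbf 1\{d\in B\}.
\end{aligned}\tag{B.3}
$$

Define $r_v'=\beta nr_v-\rho_v-\gamma n\mathbf 1\{v=d\}$ for helpers, and $r'_v=0$ for active users. We claim that the right side of (B.3) is at most $r'(B)+\epsilon n$.

If (4.2) is strict, this follows from $\rho(B)\le|T|n$ and the choice of $\beta$. Otherwise $Z_B$ and $Z_{T\setminus B}$ are independent given $Z_e$. Lemma 3.1, with $\xi=0$, then gives

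$$
H(F|Z_{T\setminus B}^n,Z_e^n)\ge\sum_{t\in B}H(F_t|F^{t-1},Z_e^n)\ge\rho(B)-\epsilon n,
$$

which proves the claim.

The pair $(\hat Z_T,\hat Z_e)$ still determines $\hat Z_V$. So $r'$ meets all constraints of Proposition 3.1, with $C=F$, to within $\epsilon n$. Also,

$$
H(\hat Z_V|F)=\beta nH(Z_V)-\gamma n-\rho(T).
$$

Restoring the relay's actual estimate changes each of these entropies by $O(\epsilon n+1)$, by Fano's inequality. Increase every rate by $O(\epsilon n+1)$ and apply Proposition 3.1 to i.i.d. blocks. Per original sample, and counting $F$, we obtain

$$
\text{key rate }\ C_S-O(\epsilon+1/n),\qquad\text{discussion rate }\ R_{CO}-\gamma/\beta+O(\epsilon+1/n).
$$

A diagonal sequence with $\epsilon\to0$ and $n\to\infty$ attains $C_S$. Hence $R_S\le R_{CO}-\gamma/\beta$. ∎

## Appendix C. Proofs for Section VI

### 1. Proof of Lemma 6.1

**One letter.** Consider any law of $(J,Y)$, with $N$ independent of both. Put $\gamma_y=\Pr(Y=y)$, $\beta_y=\Pr(J=1|Y=y)$ and $\beta=\sum_y\gamma_y\beta_y$. Let $\Delta_1$ and $\Delta_2$ be the divergences of the laws of $(J,JY)$ and of $Y+N$ from their laws in the lemma. Let $\Delta_3=\sum_y\gamma_yD(\beta_y\|\pi)$. We claim that

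$$
\Delta_1\le\Delta_2+(1+1/\nu)\Delta_3.\tag{C.1}
$$

By convexity of $z\log z$,

$$
\Delta_1=\sum_y\gamma_y\beta_y\log\frac{2\gamma_y\beta_y}{\pi}+(1-\beta)\log\frac{1-\beta}{1-\pi}\le\Delta_3+\sum_y\gamma_y\beta_y\log(2\gamma_y).
$$

Apply the variational bound $\beta_y\log z\le D(\beta_y\|\pi)+\log(1-\pi+\pi z)$ with $z=(2\gamma_y)^\nu$, and then Jensen's inequality. With $x=|2\gamma_0-1|$, this gives

$$
\Delta_1\le(1+1/\nu)\Delta_3+\frac1\nu\log\big(1+\pi\phi(x)\big),\qquad\phi(x)=\frac{(1+x)^{\nu+1}+(1-x)^{\nu+1}}2-1.
$$

The bit $Y+N$ has bias $2x/\nu$. The power series for binary entropy gives $\Delta_2=\frac1\nu\log(1+\psi(x^2))$, where

$$
\psi(z)=e^{g(z)}-1,\qquad g(z)=\nu\sum_{j\ge1}\frac{(4z/\nu^2)^j}{2j(2j-1)}.
$$

By (4.1), $\pi=\psi(1)/\phi(1)$. So (C.1) follows once we show, for $0\le x\le1$, that

$$
\frac{\phi(x)}{\phi(1)}\le\frac{x^2+2x^4}3\le\frac{\psi(x^2)}{\psi(1)}.\tag{C.2}
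$$

For the first inequality, put $\alpha=\nu(\nu+1)/2$. The fourth derivative of $\phi$ increases on $[0,1]$. By Taylor's formula, so does $(\phi(x)-\alpha x^2)/x^4$. Hence $\phi(x)\le\alpha x^2+(\phi(1)-\alpha)x^4$. The ratio $\alpha/\phi(1)=\alpha/(2^\nu-1)$ equals $1/3$ at $\nu=6$ and decreases thereafter. This proves the first inequality.

For the second, $\psi$ has nonnegative Taylor coefficients and no constant term. For integers $j\ge1$ and $z\in[0,1]$, we have $z^j\ge z[1-(j-1)(1-z)]$. Therefore

$$
\frac{\psi(z)}{\psi(1)}\ge z\Big[1-\Big(\frac{\psi'(1)}{\psi(1)}-1\Big)(1-z)\Big].
$$

For $\nu\ge6$, the series gives $\frac2\nu\le g(1)\le g'(1)\le\frac98\cdot\frac2\nu\le\frac38$. Consequently

$$
\frac{\psi'(1)}{\psi(1)}=\frac{g'(1)}{1-e^{-g(1)}}\le\frac{g'(1)}{g(1)}\big(1+g(1)\big)\le\frac{99}{64}<\frac53 .
$$

This completes (C.2), and hence (C.1).

**Many letters.** Put $O=(J,JY)$ and $O'=Y+N$, and let $L_t=(L,O^{t-1},O'_{t+1},\dots,O'_n)$. Telescoping as in [13] gives

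$$
I(L\wedge O^n)-I(L\wedge O'^n)=\sum_t\big[I(L_t\wedge O_t)-I(L_t\wedge O'_t)\big].
$$

The noise $N_t$ is independent of $(L_t,J_t,Y_t)$. Averaging (C.1) over $L_t$ therefore bounds the $t$-th term by $(1+1/\nu)I(L_t\wedge J_t|Y_t)$. Moreover,

$$
I(L_t\wedge J_t|Y_t)\le I(L,J^{t-1},Y^n,N^n\wedge J_t|Y_t)=I(L\wedge J_t|J^{t-1},Y^n).
$$

Thus $I(L\wedge O^n)-I(L\wedge O'^n)\le(1+1/\nu)I(L\wedge J^n|Y^n)$. Finally, expanding $I(L\wedge J^n,Y^n)$ in two ways gives

$$
I(L\wedge Y^n)-I(L\wedge Y^n|O^n)=I(L\wedge O^n)-I(L\wedge J^n|Y^n).
$$

The lemma follows. ∎

### 2. Proof of Theorem 6.1

Fix a scheme that attains $C_S$. We write $\lesssim$ for inequality up to $o(n)$. Source variables without a time index stand for their $n$-sample sequences.

**Step 1: consequences of attaining capacity.** Let $e,e'$ be distinct active users. Lemma 4.2, secrecy, Fano's inequality and (3.1) give

$$
H(Z_e)\lesssim H(K|F)\lesssim I(Z_e\wedge Z_{e'}|F)=H(Z_e)-I(F\wedge Z_e)-H(Z_e|Z_{e'},F).
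$$

Hence, for every active $e$,

$$
I(F\wedge Z_e)=o(n),\qquad H(Z_A|Z_e,F)=o(n).\tag{C.3}
$$

By (3.1), it also follows that $\xi\le\sum_{e\in A}I(F\wedge Z_e)=o(n)$.

**Step 2: the relay learns only what the links carry.** Put $G=(F,E)$ and $G_u=(F,E_u)$. Define

$$
\Theta=(\bar J,Y_{\mathcal L}),\qquad\Theta_0=(\bar J,Q),\qquad\Theta_u=(J_S,Y_u)\quad(u\in\mathcal L).
$$

We bound the terms of $I(G\wedge\Theta)=\sum_tI(F_t\wedge\Theta|E,F^{t-1})$ according to the speaker.

The active users contribute at most $\xi$. Apply Lemma 3.1 with $B=\{d\}$, $C=E$, $X=(W,\Phi_d)$ and $X'=(\Theta,Z_{T\setminus d})$. It shows that the relay contributes at most $\xi$, and also that

$$
I(W,\Phi_d\wedge\Theta|G)=o(n).\tag{C.4}
$$

For $u\in\{0\}\cup\mathcal L$ and $t\in u$, the term is at most

$$
I(F_t\wedge\Theta_u|E_u,F^{t-1})+I(F_t\wedge\Theta,E|\Theta_u,E_u,F^{t-1}).
$$

Over $t\in u$, the first summands total at most $I(G_u\wedge\Theta_u)$. The second summands total at most $\xi$, by Lemma 3.1 with $B=\{u\}$, $C=(\Theta_u,E_u)$, $X=\Phi_u$ and $X'=(\Theta,Z_{T\setminus u})$.

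By (C.3), $I(G_0\wedge\bar J)=o(n)$, and $I(G_u\wedge J_S)=o(n)$ for each listener. Writing $L_u=(G_u,J_S)$, we conclude that

$$
I(G\wedge\Theta)\lesssim I(G\wedge Q|\bar J)+\sum_{u\in\mathcal L}I(L_u\wedge Y_u).\tag{C.5}
$$

**Step 3: accounting within teams.** Let $\mathcal U$ contain one listener from each team. Given $\bar J$, the variable $Q$ and the shares $Y_u$ with $u\notin\mathcal U$ are mutually independent. Given all of these variables, the remaining shares are independent, and each depends on the conditioning only through $(J_a,J_aY_u)$. The chain rule therefore gives

$$
\begin{aligned}
I(G\wedge\Theta)\ge{}&I(G\wedge\bar J)+I(G\wedge Q|\bar J)\\
&+\sum_{u\in\mathcal L\setminus\mathcal U}I(G\wedge Y_u|\bar J)+\sum_{u\in\mathcal U}I(L_u\wedge Y_u|J_a,J_aY_u).
\end{aligned}
$$

Put $\omega_u=I(\bar J\wedge Y_u|G,J_S)\ge0$. Since $Y_u$ is independent of $\bar J$,

$$
I(G\wedge Y_u|\bar J)=I(G\wedge Y_u|J_S)+\omega_u\ge I(L_u\wedge Y_u)+\omega_u .
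$$

Comparison with (C.5) yields

$$
I(G\wedge\bar J)\lesssim\sum_{u\in\mathcal U}\big[I(L_u\wedge Y_u)-I(L_u\wedge Y_u|J_a,J_aY_u)\big]-\sum_{u\in\mathcal L\setminus\mathcal U}\omega_u .\tag{C.6}
$$

**Step 4: the relay does not learn $J_0$.** By (C.3), $I(L_u\wedge Y_u+N_u)=o(n)$. The noise $N_u$ is independent of $Z_T$, so (3.1) gives $I(N_u\wedge F,Z_T)\le\xi$.

We use Marton's inequality [18]: a law at divergence $\Delta$ from a product law on $n$ letters can be coupled with it at expected Hamming distance at most $\sqrt{n\Delta}$. Apply this conditionally on $(F,Z_T)$. We obtain an i.i.d. $\mathrm{Bern}(\delta_a)$ sequence $\tilde N_u$, independent of $(F,Z_T)$, at expected distance $o(n)$ from $N_u$. Then $H(N_u+\tilde N_u)=o(n)$, and so $I(L_u\wedge Y_u+\tilde N_u)=o(n)$.

Lemma 6.1 now bounds the bracket in (C.6), up to $o(n)$, by

$$
\frac1{\nu_a}I(L_u\wedge J_a|Y_u)=\frac1{\nu_a}I(G_u,Y_u\wedge J_a|J_S)\le\frac1{\nu_a}\big[I(G\wedge J_a|J_S)+\omega_u\big].
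$$

In each team, take the twins whose demand minimizes $I(G\wedge J_a|J_S)$. Apply (C.6) once with the first twin of every team and once with the second, and average. Each of these twins has its $\omega_u$ multiplied by $\frac12(1/\nu_a-1)<0$. All the $\omega_u$ terms can thus be dropped. Since $p_a/\nu_a=\lambda_a$, Lemma 4.1(a) gives

$$
I(G\wedge\bar J)\lesssim\sum_a\lambda_a\min_SI(G\wedge J_a|J_S)\le I(G\wedge J_{\mathcal M}).
$$

Hence $I(G\wedge J_0)\le I(G\wedge J_0|J_{\mathcal M})=o(n)$. Together with (C.4), this gives

$$
I(J_0\wedge F,Z_d)=o(n).\tag{C.7}
$$

**Step 5: all of $W$ must be disclosed.** Fix $e=u^*$ for some listener $u$, and put $C=(E,\Phi_d)$. The variable $W$ is independent of $(C,Z_{T\setminus d},Z_e)$. By Lemma 3.1,

$$
I(W\wedge J_0,Z_e|C,F)=o(n).\tag{C.8}
$$

The product $J_0W$ is a function of $Z_A$. So (C.3) and (C.8) imply $H(J_0W|C,F,J_0)=o(n)$.

For a sample index $s$, let $\Omega_s=(W^{s-1},C,F)$. The chain rule gives

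$$
H(J_0W|C,F,J_0)\ge\frac12\sum_{s=1}^nH(W_s|\Omega_s,J_{0s}=1)-I(W\wedge J_0|C,F).
$$

The sum is therefore $o(n)$. By (C.7), we also have $\sum_sI(J_{0s}\wedge\Omega_s,W_s)=o(n)$.

Thus, for all but $o(n)$ indices $s$, two things hold. Given $J_{0s}=1$, the bit $W_s$ can be guessed from $\Omega_s$ with error probability $o(1)$. By Pinsker's inequality, conditioning on $J_{0s}=1$ changes the law of $(\Omega_s,W_s)$ by $o(1)$ in total variation. The same guess therefore works without the conditioning, and Fano's inequality gives

$$
H(W|C,F)=\sum_sH(W_s|\Omega_s)=o(n).
$$

Now $Z_A$ determines $C$, and $(Z_A,W)$ determines $Z_V$. With (C.3), this gives $H(Z_V|Z_e,F)=o(n)$. Finally, by Lemma 4.2,

$$
\log|F|\ge I(F\wedge Z_V|Z_e)=nR_{CO}-o(n).
$$

Hence $R_S\ge R_{CO}$. ∎
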